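# Complexity-Based Induction for Incomputable Sources: A Hellinger Convergence Theorem and the Cost of Corrupted Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In 1978 Solomonoff bounded the expected total squared error of the normalized universal measure $M'$ by $k\ln\sqrt2$, for a computable source whose complexity is $k$ up to an additive constant. We extend this bound to every probability measure $P$ on binary sequences. Let $q$ be a computable prediction rule defined on all strings of positive probability, let $k=K(q)+O(1)$, and let $S$ be the sum, along the sequence, of the squared Hellinger distances between the predictions of $P$ and $q$. The expected total squared error of $M'$ is at most**

$$(1+4E_PS)\,k\ln\sqrt2+21\,E_P[S\ln(2+S)].$$

**This can be finite when $P$ has infinite relative entropy with respect to every computable measure. Among sources that depart at most $N$ times from some rule of complexity at most $k$, the worst error has exact order $(N+1)(k+\log(N+1))$ for all $k$ above a constant, with constants depending on the universal machine. In the resulting condition for finite error, $S\ln(2+S)$ cannot be replaced by any nondecreasing function of smaller order.**

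## I. Introduction

Solomonoff [1, Th. 3] proved that the conditional probabilities of the normalized universal measure $M'$ approach those of any computable measure $P$, with expected total squared error at most $k\ln\sqrt2$. The only property of $M'$ that he used is the probability ratio inequality $M'\ge2^{-k}P$. Hutter [3] extended the theorem to other alphabets and losses.

The same proof applies to an incomputable source that is near a computable measure $Q$, provided nearness is measured by relative entropy. If $M'\ge2^{-k}Q$, the expected total squared error on the first $n$ bits is at most

$$k\ln\sqrt2+\tfrac12D_n(P\|Q),\qquad D_n(P\|Q)=\sum_{|x|=n}P(x)\ln\frac{P(x)}{Q(x)}. \tag{1}$$

A single corrupted bit can make $D_n$ arbitrarily large or infinite. Chernov, Hutter, and Schmidhuber [4] bounded the error that follows an arbitrary initial string. Their bounds contain the complexity of the length of that string or of its randomness deficiency, and these too are unbounded after one corrupted bit.

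Other extensions treat individual random sequences [5], bits fixed by a computable pattern [6], [7], and approximations to the predictor [8]. In statistics, errors of a model are often measured by Hellinger distance, and special estimators are built to tolerate them [9]. Vovk's aggregating algorithm [10], applied to squared loss, is a different predictor that competes with each of its experts at additive cost on all data. Our question is how well $M'$ itself tolerates a source that is only close to a computable one.

Section II gives the definitions. Section III proves a maximal inequality for increasing sequences of supermartingales. From it we obtain a probability ratio inequality that can be started at any point of a sequence.

Section IV contains the main result, which is the bound displayed in the abstract. It involves neither the length of the sequence nor the improbability of the corrupted bits. When $S=0$ it is Solomonoff's theorem, with the same coefficient $\ln\sqrt2$.

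Section V compares the bound with (1), and shows that it does not follow from the original probability ratio inequality.

Sections VI and VII show that the bound has the right order in the worst case. Both the multiplication of $k$ by the number of corruptions and the logarithmic factor are necessary, for every universal machine.

## II. $M'$, Prediction Rules, and Hellinger Sums

All strings are binary. We write $\Lambda$ for the null string, $y\preceq x$ when $y$ is a prefix of $x$, and $x(n)=x_1\cdots x_n$ for the first $n$ bits of a sequence. Logarithms to base 2 are written $\lg$.

A *semimeasure* is a function $\nu\ge0$ with $\nu(\Lambda)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. It is *enumerable* if it can be computably approximated from below.

Let $M(x)$ be the probability that a fixed universal machine with unidirectional input and output, given random input, prints an extension of $x$. This is the $\tilde P'_M$ of [1]. We have $M(\Lambda)=1$. Stopping the machine at time $s$ gives computable rational semimeasures $M_s$ that increase to $M$.

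Levin [2] proved that $M$ is at least a positive constant times any given enumerable semimeasure. Suppose the $\nu_i$ are uniformly enumerable semimeasures and the $w_i\ge0$ are uniformly enumerable weights with sum at most 1. Levin's theorem, applied to $\sum w_i\nu_i$, gives a constant $\beta_0>0$ such that

$$M(x)\ge\beta_0w_i\nu_i(x)\qquad\text{for all }i\text{ and }x. \tag{2}$$

We use no other property of the machine. The normalized measure $M'$, called $P'_M$ in [1], has conditional probabilities

$$M'(b|x)=\frac{M(xb)}{M(x0)+M(x1)}\ge\frac{M(xb)}{M(x)}. \tag{3}$$

A *rule* $q$ assigns a distribution $q(\cdot|x)$ on $\{0,1\}$ to each string $x$ in its domain, and some program computes these probabilities to any requested precision. The length of the shortest self-delimiting such program is $K(q)$. We say that $q$ is *defined on $P$* if its domain contains every $x$ with $P(x)>0$. The conditional probabilities of a computable measure $P$ form a rule defined on $P$, of complexity at most $K(P)+O(1)$.

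Let $P$ be any probability measure on infinite sequences, and let $q$ be defined on $P$. Write $p_t$, $q_t$, and $m_t$ for the distributions of $x_t$ given $x(t-1)$ according to $P$, $q$, and $M'$. The expected total squared error is

$$\operatorname{Err}_n(P)=E_P\sum_{t=1}^n\bigl(p_t(0)-m_t(0)\bigr)^2 .$$

The squared Hellinger distance of two distributions on $\{0,1\}$ is

$$h(p,q)=\sum_b\Bigl(\sqrt{p(b)}-\sqrt{q(b)}\Bigr)^2\le2\,|p(0)-q(0)|\le2 .$$

Put $h_t=h(p_t,q_t)$ and $S_n=\sum_{t\le n}h_t$. Note that $h_t$ is determined by $x(t-1)$. We omit the subscript from $\operatorname{Err}_n$ and $S_n$ when $n=\infty$.

Step $t$ is an *outlier* if $p_t(x_t)>4q_t(x_t)$, and is *ordinary* otherwise. The number of outliers among the first $n$ steps is $N_n$.

Finally, $P$ *departs from $q$ at most $N$ times* if, with probability one, $p_t\ne q_t$ for at most $N$ values of $t$. The times and contents of the departures may depend on the past in any way, computable or not.

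## III. A Probability Ratio Inequality at Intermediate Times

Let $Q$ be a measure that is positive on all strings. A *$Q$-supermartingale* is a function $Z\ge0$ with $Z(x)\ge\sum_bQ(b|x)Z(xb)$. Suppose $Z(\Lambda)\le1$.

The *level* $\ell(x)$ is the least integer $d\ge0$ such that $Z(y)\le2^d$ for all $y\preceq x$. The *rank* $r(x)$ is the number of distinct levels among the prefixes of $x$. One bit can raise the level by any amount, but it raises the rank by at most one.

*Theorem 1:* Let $Z_0\le Z_1\le\cdots$ be $Q$-supermartingales with $Z_s(\Lambda)\le1$, and let $\ell_s$ and $r_s$ be their levels and ranks. For every integer $j\ge0$,

$$E_Q\sup\bigl\{2^{\ell_s(x(n))}:\ s,n\ge0,\ r_s(x(n))\le2^j\bigr\}\le8(j+3)2^j. \tag{4}$$

For a single supermartingale this follows from optional stopping. The difficulty is that ranks can fall as well as rise when $s$ increases.

*Proof:* Put $J=2^j$, $a=2j+5$, and $B=4(Ja+1)$. Then $B\le8(j+3)2^j\le2^a$. For a string $u$, an index $t$, and an infinite sequence $\omega$ extending $u$, let

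$$F_{u,t}(\omega)=\sup\bigl\{2^{\ell_s(x)}:\ s\le t,\ u\preceq x\prec\omega,\ r_s(x)\le J\bigr\},$$

where the supremum of the empty set is 0. We show by induction on $t$ that for all $u$,

$$E_Q[F_{u,t}\mid u]\le B\,2^{\ell_t(u)}. \tag{5}$$

Taking $u=\Lambda$ and letting $t\to\infty$ then gives (4).

Let $y_0=u$, and let $y_1,y_2,\ldots$ be the successive longer prefixes of $\omega$ at which $\ell_t$ increases. Terms involving a nonexistent $y_i$ are taken to be zero. For $i\ge1$ we have $2^{\ell_t(y_i)}<2Z_t(y_i)$. Since $Z_t(u)\le2^{\ell_t(u)}$, optional stopping gives

$$E_Q\bigl[2^{\ell_t(y_i)}\mid u\bigr]\le2\cdot2^{\ell_t(u)}. \tag{6}$$

This also holds for $i=0$.

Consider a pair $(s,x)$ in the definition of $F_{u,t}(\omega)$. There are two cases.

Suppose first that $\ell_t(y)-\ell_s(y)<a$ for every $y$ with $u\preceq y\preceq x$. On these strings $\ell_s$ takes at most $J$ values, so $\ell_t$ takes at most $Ja$ values. Hence $2^{\ell_s(x)}\le2^{\ell_t(y_i)}$ for some $i<Ja$.

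Otherwise let $y$ be the first of these strings with $\ell_t(y)-\ell_s(y)\ge a$. Since $\ell_s$ cannot decrease along a sequence, either $y=u$ or $\ell_t$ increases at $y$. The preceding count, applied to the strings before $y$, shows that $y=y_i$ for some $i\le Ja$.

Let $t(y)$ be the largest $t'<t$ with $\ell_{t'}(y)\le\ell_t(y)-a$. This index depends only on $y$ and $t$, and it is at least $s$. Therefore $2^{\ell_s(x)}\le F_{y,t(y)}(\omega)$. By the induction hypothesis,

$$E_Q[F_{y,t(y)}\mid y]\le B\,2^{\ell_t(y)-a}\le2^{\ell_t(y)}. \tag{7}$$

The two cases together give

$$F_{u,t}\le\sum_{i=0}^{Ja}\Bigl(2^{\ell_t(y_i)}+F_{y_i,t(y_i)}\Bigr).$$

The second summand is omitted when $t(y_i)$ does not exist, as always happens when $t=0$. By (6) and (7), the conditional expectation of the sum is at most $4(Ja+1)2^{\ell_t(u)}$. This is (5). Q.E.D.

Call a rule *rational* if $q(0|x)$ is a partial recursive function with rational values strictly between 0 and 1. In Theorem 2, $K(q)$ refers to programs that give these values exactly.

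Let $T$ be the set of strings whose proper prefixes all lie in the domain of $q$. For $x\in T$, let $Q(x)$ be the product of the probabilities that $q$ assigns to the bits of $x$.

*Theorem 2:* There is a constant $c_0$ such that, for every rational rule $q$ and all $y\preceq x\in T$,

$$\frac{M(x)}{M(y)}\ \ge\ \frac{2^{-K(q)-c_0}}{r(y)^2}\cdot\frac{Q(x)}{Q(y)}, \tag{8}$$

where $r$ is the rank for $Z=M/Q$.

*Proof:* Extend $Q$ to a positive measure by using a fair coin wherever $q$ is undefined. The extension need not be computable. Apply Theorem 1 to $Z_s=M_s/Q$. For $z\in T$ let

$$F_j(z)=\sup\bigl\{2^{\ell_s(y)}:\ s\ge0,\ y\preceq z,\ r_s(y)\le2^j\bigr\}.$$

For any string $x$ let

$$\nu_j(x)=\sup_A\sum_{z\in A}Q(z)F_j(z),$$

where $A$ ranges over the finite prefix-free subsets of $T$ that consist of extensions of $x$.

The set $T$ is recursively enumerable, and $Q$, $\ell_s$, and $r_s$ can be computed on it. Thus $\nu_j$ can be approximated from below, uniformly in $j$ and in a program for $q$. Taking unions of sets $A$ shows that $\nu_j(x)\ge\nu_j(x0)+\nu_j(x1)$, and Theorem 1 gives $\nu_j(\Lambda)\le8(j+3)2^j$. Hence

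$$\nu=\frac1{64}\sum_{j\ge0}4^{-j}\nu_j$$

is an enumerable semimeasure.

For large $s$, the levels $\ell_s$ and $\ell$ agree on all prefixes of $y$. Taking $j=\lceil\lg r(y)\rceil$ and $A=\{x\}$, we obtain

$$\nu(x)\ge\frac{Q(x)2^{\ell(y)}}{256\,r(y)^2}\ge\frac{Q(x)M(y)}{256\,r(y)^2Q(y)}.$$

Every program defines a rational rule if outputs outside $(0,1)$ are ignored. Give each program $\pi$ weight $2^{-|\pi|}$ and apply (2) to the corresponding semimeasures $\nu$. Q.E.D.

For $y=\Lambda$, (8) is the usual probability ratio inequality. Its closest predecessors are in [4]. For computable measures, that paper gives inequalities of the same form with $K(|y|)$ or $K(\lceil\lg Z(y)\rceil)$ in place of $2\lg r(y)$, and traces the second to Muchnik and Shen. Those terms are smaller than ours for some strings. The advantage of the rank is that a corrupted bit changes it so little.

## IV. The Total Square Error of $M'$ for an Arbitrary Source

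*Theorem 3:* There is a constant $c$, depending only on the machines that define $M$ and $K$, with the following property. Let $P$ be any probability measure, let $q$ be any rule defined on $P$, and put $k=K(q)+c$. For every $n\le\infty$,

$$\operatorname{Err}_n(P)\le(1+E_PN_n)\,k\ln\sqrt2+21\,E_P\bigl[S_n\ln(2+S_n)\bigr], \tag{9}$$

and $E_PN_n\le4E_PS_n$. Moreover, $E_P\sum_{t\le n}h(p_t,m_t)$ is at most twice the right side of (9).

We will restart (8) after each outlier. To do so we need a rational rule close to $q$.

Given $x$ of length $t-1$, compute a rational $\alpha\in[0,1]$ within $2^{-t-1}$ of $q(0|x)$, and set $q'(0|x)=(\alpha+2^{-t-1})/(1+2^{-t})$. The rational rule $q'$ is defined wherever $q$ is. It satisfies $K(q')\le K(q)+O(1)$ and

$$q_t(b)\le(1+2^{-t})\,q'_t(b). \tag{10}$$

In this section $Z$, $\ell$, and $r$ refer to $q'$, and $r_t=r(x(t))$.

We use two lemmas. In the sums below, a ratio or logarithm multiplied by $p(b)=0$ counts as zero.

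*Lemma 1:* Let $p,q,m$ be distributions on $\{0,1\}$, with $m$ positive. Let $O=\{b:p(b)>4q(b)\}$ and let $G$ be its complement. Let $h_O$ and $h_G$ be the parts of $h(p,q)$ contributed by $O$ and $G$, and put

$$\lambda(p,m)=\max\bigl\{2(p(0)-m(0))^2,\ h(p,m)\bigr\}.$$

Then

$$p(O)\le4h_O,\qquad\sum_{b\in G}\frac{p(b)^2}{q(b)}\le p(G)+9h_G, \tag{11}$$

$$\lambda(p,m)\le\sum_{b\in G}p(b)\ln\frac{q(b)}{m(b)}+12\,h(p,q). \tag{12}$$

*Lemma 2:* For finite $n$,

$$E_P\sum_{t=1}^nh_t\ln(1+r_{t-1})\le3\,E_P\bigl[S_n\ln(2+S_n)\bigr]+6.$$

*Proof of Theorem 3:* By monotone convergence we may assume that $n$ is finite. Put $k'=K(q')+c_0$, where we take $c_0\ge0$.

The ordinary steps form consecutive runs. Each run starts at the beginning of the sequence or immediately after an outlier. If a run starts after the string $y$, then (3) and (8) give

$$\sum_{t\text{ in the run}}\ln\frac{q'_t(x_t)}{m_t(x_t)}\le k'\ln2+2\ln r(y).$$

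We have $r(\Lambda)=1$ and $r_t\le1+r_{t-1}$. Sum over the runs, and use (10) and $\sum_t\ln(1+2^{-t})\le1$. This gives

$$\sum_{\substack{t\le n\\ \text{ordinary}}}\ln\frac{q_t(x_t)}{m_t(x_t)}\le1+(1+N_n)k'\ln2+2\sum_{\substack{t\le n\\ \text{outlier}}}\ln(1+r_{t-1}). \tag{13}$$

By (11), the conditional probability that step $t$ is an outlier is at most $4h_t$. In particular $E_PN_n\le4E_PS_n$. Taking expectations in (13) and applying (12) and Lemma 2, we find

$$E_P\sum_{t\le n}\lambda(p_t,m_t)\le(1+E_PN_n)k'\ln2+12E_PS_n+24E_P[S_n\ln(2+S_n)]+49.$$

Now $12S_n\le18S_n\ln(2+S_n)$ and $49\le71\ln2$. If $c$ is chosen so that $k\ge k'+71$, the right side is at most twice that of (9). The definition of $\lambda$ gives both error bounds. Q.E.D.

Lemma 1 is proved in the Appendix. The proof of Lemma 2 uses the square root of a likelihood ratio, a standard device for Hellinger sums [5], [11].

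*Proof of Lemma 2:* Put

$$z_t=Z(x(t))\,2^{-\ell(x(t))}\in(0,1],\qquad V_t=r_t+4\sqrt{z_t}.$$

Then $V_0=5$. Let $R_t=Z(x(t))/Z(x(t-1))$. By (3), $R_t\le m_t(x_t)/q'_t(x_t)$. We claim that

$$V_t\le r_{t-1}+\min\bigl\{5,\ 4\sqrt{z_{t-1}R_t}\bigr\}. \tag{14}$$

The bound with 5 is immediate. If the level does not rise at step $t$, the other bound is an equality. If it does rise, then $z_{t-1}R_t>1$ and $z_t\le z_{t-1}R_t/2$. In that case

$$1+4\sqrt{z_t}\le(1+2\sqrt2)\sqrt{z_{t-1}R_t}\le4\sqrt{z_{t-1}R_t},$$

which proves (14).

Form $G$ and $O$ from $p_t$ and $q_t$. The Cauchy–Schwarz inequality, (10), and (11) give

$$\sum_{b\in G}p_t(b)\sqrt{\frac{m_t(b)}{q'_t(b)}}\le\sqrt{(1+2^{-t})(1+9h_G)}\le1+\frac{2^{-t}+9h_G}2 .$$

Use the second bound in (14) on $G$ and the first on $O$. We obtain

$$E_P[V_t\mid x(t-1)]\le V_{t-1}+2^{1-t}+18h_G+20h_O\le V_{t-1}+2^{1-t}+20h_t. \tag{15}$$

For $v\ge0$, let $\tau(v)$ be the least $t\ge0$ with $S_{t+1}>v$. This is a stopping time, because $S_{t+1}$ is determined by $x(t)$. Also $S_t\le v$ for $t\le\tau(v)$. By (15), optional stopping, and Fatou's lemma,

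$$E_P\bigl[r_{\tau(v)};\ \tau(v)<\infty\bigr]\le7+20v .$$

Since $\tau(v)=t-1$ for $S_{t-1}\le v<S_t$,

$$\sum_{t\le n}h_t\ln(1+r_{t-1})=\int_0^{S_n}\ln(1+r_{\tau(v)})\,dv\le\int_0^{S_n}\Bigl(3\ln(2+v)+\frac{r_{\tau(v)}}{(2+v)^3}\Bigr)dv.$$

The first term contributes at most $3S_n\ln(2+S_n)$. The expectation of the second is at most

$$\int_0^\infty\frac{7+20v}{(2+v)^3}\,dv=\frac{47}8<6 .$$

Q.E.D.

*Corollary 1 to Theorem 3:* If $E_P[S\ln(2+S)]$ is finite for some rule defined on $P$, then $\operatorname{Err}(P)$ is finite.

*Corollary 2 to Theorem 3:* If $P$ departs from $q$ at most $N$ times, then

$$\operatorname{Err}(P)\le(N+1)\,k\ln\sqrt2+42N\ln(2N+2). \tag{16}$$

Indeed, an outlier can occur only at a departure, and $S\le2N$. For computable $P$, taking its own conditional probabilities as $q$ gives $N=0$ and recovers Solomonoff's theorem with $k=K(P)+O(1)$.

## V. Comparison with Relative Entropy Bounds

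If all the probabilities of $q$ are at least $\epsilon$, the relative entropy at step $t$ is at most $4h_t/\epsilon$. In that case (1) already gives a bound linear in $E_PS$. Theorem 3 is needed when the rule regards some events as very unlikely or impossible.

Two examples show the difference. In both, $q$ is the rule that always predicts 0. Since $\sum_nM'(0^n1)\le1$, we can choose $n_1<n_2<\cdots$ with $M'(0^{n_j}1)\le2^{-4^j}$.

First, let $P$ give probability $1/2$ to $0^\infty$ and probability $2^{-j-1}$ to $0^{n_j}10^\infty$, for each $j\ge1$. After $0^{n_j}$ the conditional probability of a 1 is at most $2^{-j}$. Thus $S\le2$, and (9) is finite. On the other hand,

$$\frac{D_n(P\|M')}{\ln2}\ge\sum_{j:\,n_j<n}2^{-j-1}(4^j-j-1)-1\longrightarrow\infty .$$

Since $M'$ dominates every computable measure $Q$, the bound (1) tends to infinity for each such $Q$.

Second, let $\mu_j$ be the measure that emits $0^{n_j}1$ and then fair coin tosses. Put

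$$M''=\tfrac12M'+\tfrac12\sum_{j\ge1}2^{-j}\mu_j.$$

Since $M''\ge M'/2$, this measure satisfies Theorems 2 and 3 of [1] with $k$ increased by one. For $y=0^{n_j}10^i$ and $0\le i<j$, however,

$$M''(y)\le2^{-j-i},\qquad M''(y1)\ge2^{-j-i-2}.$$

The total squared error of $M''$ on $0^{n_j}10^\infty$ is therefore at least $j/16$, although this sequence departs from $q$ only once. Hence (16) does not follow from domination of the computable measures.

## VI. The Worst-Case Cost of $N$ Departures

Let $W(k,N)$ be the supremum of $\operatorname{Err}(P)$ over all measures $P$ that depart at most $N$ times from some rule $q$ with $K(q)\le k$. In this section and the next, constants may depend on the machines that define $M$ and $K$.

*Theorem 4:* There are positive constants $k_0$, $c_-$, and $c_+$ such that, for all $k\ge k_0$ and $N\ge0$,

$$c_-(N+1)\bigl(k+\lg(N+1)\bigr)\le W(k,N)\le c_+(N+1)\bigl(k+\lg(N+1)\bigr).$$

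Let $q^*$ be the rule under which bits in odd positions are 0 and bits in even positions are fair coin tosses.

*Theorem 5:* Let $\varphi\ge0$ be nondecreasing, with $\varphi(s)/(s\ln s)\to0$ as $s\to\infty$. There is a measure $P$ such that $E_P\varphi(S)<\infty$, where $S$ is computed from $q^*$, and yet $\operatorname{Err}(P)=\infty$.

In particular, a finite value of $E_PS$ does not suffice in Corollary 1.

We describe the sources by *patterns*. These are words in four letters, each of which stands for a set of two-bit strings:

$$\mathsf C=\{00,01\},\qquad\mathsf E=\{10,11\},\qquad\mathsf A=\{00\},\qquad\mathsf B=\{01\}.$$

Let $[\pi]$ be the set of strings that match the pattern $\pi$. Put $M(\pi)=\sum_{x\in[\pi]}M(x)$, and define $M_s(\pi)$ in the same way.

Two patterns are *disjoint* if no infinite sequence has a prefix matching each of them. If pairwise disjoint patterns $\sigma_i$ all extend $\pi$, then $\sum_iM(\sigma_i)\le M(\pi)$.

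Let $P_\pi$ be the measure that draws a uniform member of $[\pi]$ and then follows $q^*$. It departs from $q^*$ once for each letter of $\pi$ other than $\mathsf C$.

Call a pattern $\sigma$ *misjudged* if $M'(1|x0)\le1/4$ for at least half of the strings $x\in[\sigma]$. Suppose that $\sigma$ is misjudged and that $\sigma\mathsf C$ is a prefix of $\pi$. Under $P_\pi$ the second bit of this $\mathsf C$ is fair, so it contributes at least $\frac12\cdot\frac1{16}=\frac1{32}$ to $\operatorname{Err}(P_\pi)$.

Fix a computable, polynomially bounded pairing function $\langle N,L\rangle$. The *headers*

$$\pi_{N,L}=\mathsf C^{\langle N,L\rangle}\mathsf E$$

are pairwise disjoint. Both theorems follow from the next lemma, which is proved in Section VII.

*Lemma 3:* There are an integer $\gamma\ge2$ and a constant $c_1>0$ such that the following hold for all integers $N,L\ge1$.

(i) If $\gamma(L+1)\le\lg N$, there is a pattern $\tau$ with at most $2N$ letters other than $\mathsf C$ such that, under $P_{\pi_{N,L}\tau}$, the expected squared error after the header is at least $NL/32$.

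(ii) $W\bigl(c_1(L+\lg N),\,2N\bigr)\ge NL/64$.

*Proof of Theorem 4:* The upper bound follows from (16).

For the lower bound, first construct a string $x$ of length $n$ by always choosing a bit of conditional $M'$-probability at most $1/2$. The sequence $x0^\infty$ is generated by a rule of complexity at most $2n+O(1)$, and its error is at least $n/4$. Thus $W(k,0)\ge k/16$ for large $k$. This settles the theorem for $N$ below any fixed bound.

For large $N$ put $N'=\lfloor(N-1)/2\rfloor$. If $\lg N\le k/(2c_1)$, apply (ii) to $N'$ and $L=\lfloor k/(2c_1)\rfloor$. Otherwise apply (i) to $N'$ and $L=\lfloor(\lg N')/\gamma\rfloor-1$. The source in (i) departs from $q^*$ at most $2N'+1\le N$ times, and we may assume $k_0\ge K(q^*)$.

In both cases $W(k,N)\ge N'L/64$, and $L$ is at least a positive constant times $k+\lg(N+1)$. Q.E.D.

*Proof of Theorem 5:* For an increasing sequence $N_j$, put $L_j=\lfloor(\lg N_j)/\gamma\rfloor-1$ and $w_j=1/(N_jL_j)$. By the assumption on $\varphi$, the sequence can be chosen so that $L_j\ge1$ and

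$$\sum_jw_j\le\tfrac12,\qquad\sum_jw_j\,\varphi(4N_j+2)<\infty .$$

Let $P_j$ be the source given by (i) for $N_j$ and $L_j$. Let $P$ follow $P_j$ with probability $w_j$, and follow $q^*$ with the remaining probability.

The first 1 in an odd position identifies $j$. From then on $P$ has the conditional probabilities of $P_j$. Hence

$$\operatorname{Err}(P)\ge\sum_jw_jN_jL_j/32=\infty.$$

Until such a 1 has occurred, $P$ differs from $q^*$ only at the first bit of the letter $\mathsf E$ of each header. At the $j$th header it gives a 1 probability at most $2w_j$. These steps contribute at most $\sum_j4w_j\le2$ to $S$. Thus $S\le4N_j+2$ when $P_j$ is followed, and $S\le2$ when $q^*$ is followed. It follows that $E_P\varphi(S)<\infty$. Q.E.D.

Theorem 4 determines the order of $W(k,N)$. We have not determined its leading constant for $N\ge1$.

## VII. Construction of the Unfavorable Sources

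We enumerate a semimeasure while watching the enumeration of $M$, and then use the fact that $M$ dominates it. Recursive strategies of this general kind were used for other problems by Andreev and Kumok [12] and by Bauwens and Kuznetsov [7].

Our strategy places mass so as to bias the predictions of $M'$ on a block of $L$ coin tosses. To remove the bias, $M$ must place mass on certain strings. When it does, we abandon those strings and repeat the attempt elsewhere. Each such exchange costs $M$ much more mass than it costs us, so $M$ cannot always respond.

### Heaps

A *heap* is a pair $(\pi,\mu)$ consisting of a pattern and a positive rational mass. It represents the function $\mu U_\pi$, where $U_\pi(x)$ is the probability that a uniform member of $[\pi]$ extends $x$. Each $U_\pi$ is a semimeasure, and

$$U_\pi\le U_{\pi\tau},\qquad U_{\pi\mathsf A}+U_{\pi\mathsf B}=2U_{\pi\mathsf C}.$$

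We allow the following moves:

- splitting a heap, or joining heaps with the same pattern;
- extending the pattern of a heap;
- joining $(\pi\mathsf A,\mu)$ and $(\pi\mathsf B,\mu)$ into $(\pi\mathsf C,2\mu)$.

These moves preserve total mass and never decrease the sum of the represented functions. A heap is *frozen* when we decide never to move it again.

### The procedure

The procedure has parameters $\theta=2^{-\gamma}\le1/4$, $L\ge1$, and a rational $\eta\in(0,1)$. Put $\delta=\theta^{L+1}$.

A call $\Pi(g,n)$, with integers $g,n\ge0$, acts on a heap $(\pi,\mu)$. If it returns, it reports a list of *returned heaps* and a list of *captured patterns*.

If $n=0$, the call returns its heap unchanged and captures nothing. If $n>0$ and $g=0$, it does nothing and never returns. Otherwise it keeps a *reservoir* heap $(\sigma,\rho)$, initially $(\pi,\mu)$, and plays rounds as long as $\rho>\eta\mu$.

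A round begins by splitting from the reservoir the $L$ *test heaps*

$$(\sigma\mathsf C^{j-1}\mathsf A,\ \theta^j\rho),\qquad j=1,\ldots,L,$$

and the *probe* $(\sigma\mathsf C^L\mathsf E,\ \delta\rho)$. Together these take at most $\rho/3$, and the remainder stays at $\sigma$. The call starts $\Pi(g-1,n)$ on the probe. In parallel it searches for $j\le L$ and $s$ such that

$$M_s(\sigma\mathsf C^{j-1}\mathsf B)>32\,\theta^{j+1}\rho. \tag{17}$$

To *absorb* test $i$ means to move mass $\theta^i\rho$ from the remainder to $\sigma\mathsf C^{i-1}\mathsf B$ and join it to the test, forming a heap at $\sigma\mathsf C^i$. The remainder is large enough to absorb all the tests. The round can end in two ways.

(a) *The call on the probe returns first.* Add its two lists to ours. Absorb all the tests, and gather the resulting heaps and the remainder into the new reservoir $(\sigma\mathsf C^{L+1},(1-\delta)\rho)$.

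(b) *The search first finds some $j$.* Interrupt the call on the probe and all its subcalls, and discard their lists. Freeze all heaps descended from the probe, and freeze the tests $j+1,\ldots,L$. Capture $\sigma\mathsf C^{j-1}\mathsf B$. Absorb the tests $1,\ldots,j-1$, and gather the resulting heaps, test $j$, and the remainder into one heap at $\sigma\mathsf C^{j-1}\mathsf A$. Run $\Pi(g,n-1)$ on this heap. If that call returns, add its lists to ours and return.

If the rounds stop because $\rho\le\eta\mu$, add the reservoir to the returned heaps and return.

### The semimeasure

For each $N,L\ge1$ and each integer $d\ge0$, wait until it is seen that $M(\pi_{N,L})>2^{-d}$. Then start a *process* with the heap $(\pi_{N,L},2^{-d-1})$ and with $\eta=\delta/(2N)$.

The process runs $\Pi(N,N)$ on its heap. Whenever one of its outermost calls returns, it immediately starts $\Pi(N,N)$ on each returned heap. All computations are interleaved, and different processes use separate heaps.

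The total mass of all processes is at most $\sum_{N,L}M(\pi_{N,L})\le1$. The sum of the functions represented by their heaps therefore increases to a semimeasure $\nu_\gamma$, enumerable uniformly in $\gamma$. By (2), there is a $\beta_0>0$ with $M\ge\beta_0\gamma^{-2}\nu_\gamma$ for all $\gamma\ge2$.

Fix $\gamma$ so large that $\beta_0\gamma^{-2}\ge256\cdot2^{-\gamma}$. Then

$$M\ge256\,\theta\,\nu_\gamma. \tag{18}$$

The next two lemmas concern a call $\Pi(g,n)$ on a heap $(\pi,\mu)$ in one of the processes for this $\gamma$.

*Lemma 4:* Suppose the call returns heaps of total mass $\mu'$. The patterns of these heaps and the captured patterns all extend $\pi$ and are pairwise disjoint. Moreover,

$$\sum_{\kappa\text{ captured}}M(\kappa)\ge16(\mu-\mu'),\qquad\mu'\le\bigl((1-\delta)^n+g\eta\bigr)\mu. \tag{19}$$

*Lemma 5:* Suppose the call is never interrupted and never returns. Then there is a pattern $\tau$, with at most $g+n$ letters other than $\mathsf C$, such that $\pi\tau$ has at least $gL$ prefixes $\sigma\mathsf C$ in which $\sigma$ extends $\pi$ and is misjudged.

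*Proof of Lemma 3:* Take the process for $N$ and $L$ with the least $d$ such that $M(\pi_{N,L})>2^{-d}$. Its initial mass $\mu=2^{-d-1}$ satisfies $M(\pi_{N,L})\le4\mu$. Applying (2) to the semimeasures $U_{\mathsf C^n\mathsf E}$, with weights $1/((n+1)(n+2))$, shows that $d=O(\lg(2NL))$.

At any time, let $\Delta$ be the total mass lost by the outermost calls that have returned. The initial heaps of the outermost calls still running have total mass $\mu-\Delta$. By Lemma 4, their patterns and the patterns captured by the returned outermost calls are pairwise disjoint extensions of the header. Hence $16\Delta\le M(\pi_{N,L})$, and so at all times

$$\Delta\le\mu/4. \tag{20}$$

By (19), an outermost call that returns loses at least the fraction

$$1-(1-\delta)^N-\delta/2\ \ge\ \delta/2 \tag{21}$$

of its mass.

For (i), the hypothesis says that $N\delta\ge1$. The left side of (21) is then at least $1-1/e-1/32>1/4$. By (20), the first call cannot return. Lemma 5 supplies $\tau$ with $NL$ misjudged prefixes, each contributing at least $1/32$ to the error.

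For (ii), let $i$ be the largest integer such that $\Delta\ge i\delta\mu/8$ at some time. By (20), $0\le i\le2/\delta$. At the first such time, let $(\pi_u,\mu_u)$ be the initial heaps of the finitely many running outermost calls. Their total mass $\mu^*$ lies between $3\mu/4$ and $\mu$.

Those of these calls that later return have total mass less than $\mu/4$. Otherwise (21) would make $\Delta$ grow by at least $\delta\mu/8$, contrary to the choice of $i$. The calls that never return therefore have mass at least $\mu^*/2$.

For a call that never returns, let $\tau_u$ be the pattern given by Lemma 5. For the others let $\tau_u$ be empty. Define

$$Q=\sum_u\frac{\mu_u}{\mu^*}P_{\pi_u},\qquad P=\sum_u\frac{\mu_u}{\mu^*}P_{\pi_u\tau_u}.$$

Let $q$ give the conditional probabilities of $Q$ on strings of positive $Q$-probability, and agree with $q^*$ elsewhere. The list of heaps, and hence this everywhere defined rule, can be computed from $N$, $L$, $d$, and $i$. Thus $K(q)\le c_1(L+\lg N)$ for a suitable $c_1$.

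Until a member of some $[\pi_u]$ has been completed, $P$ and $Q$ have the same conditional probabilities. Since the $\pi_u$ are disjoint, that string identifies $u$. From then on $q$ agrees with $q^*$, and $P$ follows $P_{\pi_u\tau_u}$. Hence $P$ departs from $q$ at most $2N$ times, and

$$\operatorname{Err}(P)\ge\tfrac12\cdot NL/32.$$

Q.E.D.

*Proof of Lemma 4:* We use induction on $g+n$. The case $n=0$ is immediate, and a call with $g=0<n$ does not return. Assume $g,n\ge1$.

In a round that ends by (a), the probe pattern $\sigma\mathsf C^L\mathsf E$ is disjoint from the new reservoir pattern $\sigma\mathsf C^{L+1}$. In a round that ends by (b), the captured pattern $\sigma\mathsf C^{j-1}\mathsf B$ is disjoint from $\sigma\mathsf C^{j-1}\mathsf A$, and the interrupted call contributes nothing to the lists. With the induction hypothesis, this proves the statement about patterns.

Mass is lost either inside subcalls that return or by freezing in (b). The induction hypothesis covers the first kind of loss. The mass frozen in (b) is

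$$\sum_{i=j+1}^{L+1}\theta^i\rho\ \in\ \bigl[\delta\rho,\ 2\theta^{j+1}\rho\bigr]. \tag{22}$$

By (17), the pattern captured in (b) has $M$-value at least 16 times this amount. This proves the first inequality in (19).

Let $\rho$ be the mass of the last reservoir. The probes whose calls returned have total mass $\mu-\rho$. They return at most the fraction $(1-\delta)^n+(g-1)\eta$ of it. If the call ends because $\rho\le\eta\mu$, the second inequality in (19) follows. If it ends by (b), then by (22) and the induction hypothesis the last subcall returns at most

$$(1-\delta)\rho\bigl((1-\delta)^{n-1}+g\eta\bigr)\le\bigl((1-\delta)^n+g\eta\bigr)\rho,$$

and the inequality follows again. Q.E.D.

*Proof of Lemma 5:* We again use induction on $g+n$. Necessarily $n\ge1$. If $g=0$, take $\tau$ empty.

Suppose $g\ge1$. The mass of the reservoir falls geometrically, so there is a last round. Its reservoir $(\sigma,\rho)$ has pattern $\pi$ followed by some number of letters $\mathsf C$.

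If this round reaches (b), the call $\Pi(g,n-1)$ at $\sigma\mathsf C^{j-1}\mathsf A$ is never interrupted and never returns. Apply the induction hypothesis to it. We have added just one letter other than $\mathsf C$.

Otherwise the search never succeeds, and the call $\Pi(g-1,n)$ on the probe is never interrupted and never returns. The induction hypothesis extends $\sigma\mathsf C^L\mathsf E$ to a pattern with $(g-1)L$ misjudged prefixes of the required kind beyond it. Again we have added just one letter other than $\mathsf C$. It remains to show that the $L$ patterns $\sigma\mathsf C^{j-1}$, $1\le j\le L$, are misjudged.

Let $X=[\sigma\mathsf C^{j-1}]$. The presence of test $j$ and (18) give

$$M(x00)\ge256\,\theta^{j+1}\rho/|X|\qquad\text{for every }x\in X.$$

Since (17) never holds,

$$\sum_{x\in X}M(x01)\le32\,\theta^{j+1}\rho.$$

At least half of the strings in $X$ therefore satisfy $M(x01)\le64\,\theta^{j+1}\rho/|X|$. For each of them,

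$$M'(1|x0)\le\frac{M(x01)}{M(x00)}\le\frac14.$$

Q.E.D.

## Appendix

We prove Lemma 1. For $b\in O$ we have $(\sqrt{p(b)}-\sqrt{q(b)})^2\ge p(b)/4$. This gives $p(O)\le4h_O$.

For $b\in G$ with $q(b)>0$ we have $(\sqrt{p(b)}+\sqrt{q(b)})^2\le9q(b)$. Hence

$$\frac{p(b)^2}{q(b)}=\frac{(p(b)-q(b))^2}{q(b)}+2p(b)-q(b)\le9\Bigl(\sqrt{p(b)}-\sqrt{q(b)}\Bigr)^2+2p(b)-q(b).$$

If $b\in G$ and $q(b)=0$, then $p(b)=0$ and all terms vanish. Since $p(O)\ge q(O)$, we have $p(G)\le q(G)$. Summing over $G$ completes the proof of (11). From $\ln v\le v-1$ it follows that

$$\sum_{b\in G}p(b)\ln\frac{p(b)}{q(b)}\le9h_G. \tag{23}$$

The function $\lambda(p,m)$ is convex in $p$ and is at most 2. It is also at most the relative entropy $\sum_bp(b)\ln(p(b)/m(b))$. For the squared difference this is Pinsker's inequality. For $h$ it follows from $\ln v\ge2(1-v^{-1/2})$.

Put $\epsilon=p(O)$. If $\epsilon<1$, write $p$ as the mixture of its conditional distributions on $G$ and on $O$. Then

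$$\lambda(p,m)\le\sum_{b\in G}p(b)\ln\frac{p(b)}{(1-\epsilon)m(b)}+2\epsilon\le\sum_{b\in G}p(b)\ln\frac{p(b)}{m(b)}+3\epsilon,$$

since $-(1-\epsilon)\ln(1-\epsilon)\le\epsilon$. The final bound also holds when $\epsilon=1$. Combining it with (23) and $3\epsilon\le12h_O$ gives (12). Q.E.D.

## References

[1] R. J. Solomonoff, "Complexity-based induction systems: Comparisons and convergence theorems," *IEEE Trans. Inform. Theory*, vol. IT-24, no. 4, pp. 422–432, 1978.

[2] A. K. Zvonkin and L. A. Levin, "The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms," *Russ. Math. Surveys*, vol. 25, no. 6, pp. 83–124, 1970.

[3] M. Hutter, "Optimality of universal Bayesian sequence prediction for general loss and alphabet," *J. Mach. Learn. Res.*, vol. 4, pp. 971–1000, 2003.

[4] A. Chernov, M. Hutter, and J. Schmidhuber, "Algorithmic complexity bounds on future prediction errors," *Inform. and Comput.*, vol. 205, pp. 242–261, 2007.

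[5] M. Hutter and An. Muchnik, "On semimeasures predicting Martin-Löf random sequences," *Theoret. Comput. Sci.*, vol. 382, pp. 247–261, 2007.

[6] T. Lattimore, M. Hutter, and V. Gavane, "Universal prediction of selected bits," arXiv:1107.5531, 2011.

[7] B. Bauwens and G. Kuznetsov, "Solomonoff induction of selected bits and online classification," arXiv:2610.18632, 2026.

[8] Q. Li and S.-H. Teng, "Approximate Solomonoff induction: On the robustness of learned universal predictors," arXiv:2610.29289, 2026.

[9] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, vol. 207, pp. 425–517, 2017.

[10] V. G. Vovk, "Aggregating strategies," in *Proc. 3rd Annual Workshop on Computational Learning Theory*, 1990.

[11] V. G. Vovk, "On a randomness criterion," *Soviet Math. Dokl.*, vol. 35, pp. 656–660, 1987.

[12] M. Andreev and A. Kumok, "The sum $2^{KM(x)-K(x)}$ over all prefixes $x$ of some binary sequence can be infinite," *Theory Comput. Syst.*, vol. 58, 2016.
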